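# AN ASYMPTOTIC BOUND FOR CODE FRACTALS AND ITS PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manin and Marcolli attach to a block code a set of infinite words whose Hausdorff dimension is the rate of the code. We ask how large the dimension of a Borel set of infinite $q$-ary words can be if the set is itself a code, in the sense that any two of its words differ on a set of positions of lower density at least $\delta$. The answer is a continuous concave function $\beta_q(\delta)$ on $[0,1-1/q]$, attained by compact sets. For $q\ge3$ and $\delta\le1/100$ we prove that $\beta_q(\delta)=1-I(\delta)/\ln q$, where $I$ is the Legendre transform of $\ln(\sinh\lambda/\lambda)$. This formula remains a lower bound up to $\delta=1-2/q$, but it fails near $1-1/q$. Hence, for every $q\ge3$, the function $\beta_q$ has an interior point of non-analyticity, which we do not locate exactly. The main tool is a sharp transportation–entropy inequality for arbitrarily many measures on a Hamming space. By contrast, $\beta_2$ is explicit and analytic, and the bound for linear sets is exactly the Plotkin line.

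**Contents.**

0. Introduction: fractals as codes
1. The fractal bound: existence theorem
2. Coupling letter by letter
3. A transportation inequality for many measures
4. The phase transition and unsolved problems
5. Linear fractals

## 0. Introduction: fractals as codes

**0.1. Notation.** Fix an alphabet $A$ with $q\ge2$ letters, and put $\theta=1-1/q$. We write $d$ for the Hamming distance on $A^n$, and $d(B,B')$ for the least distance between a word of $B$ and a word of $B'$.

Let $A^\omega$ be the space of infinite words, $x|n$ the prefix of $x$ of length $n$, and $[v]$ the cylinder of words beginning with $v$. Hausdorff dimension refers to the metric in which a cylinder of length $n$ has diameter $q^{-n}$.

A *fractal code* is an infinite Borel set $X\subset A^\omega$. Its *rate* and *relative distance* are
$$
R(X)=\dim_HX,\qquad \delta(X)=\inf_{x\ne y\in X}\ \liminf_{n\to\infty}\frac{d(x|n,y|n)}{n}.
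$$

**0.2. The question.** The limit points of the parameters $(R,\delta)$ of block codes fill the region under a continuous curve $R=\alpha_q(\delta)$, the asymptotic bound [Man1]. The paper [ManMar1] compares this picture to a phase diagram. It asks whether the curve is differentiable or concave, and raises the question whether linear codes give a smaller one. Computability of the curve is discussed in [Man2] and [ManMar2].

The same paper realizes the rate of $C\subset A^n$ as the dimension of the fractal $C^\omega$ of infinite concatenations of code words (see also [MarPe]). To a limit point it assigns a countable union of such fractals. These sets have the right rate, but their relative distance is zero, because two of their words can differ in a single block. So we ask what becomes of the asymptotic bound when the fractal must carry both parameters.

For $0\le\delta\le\theta$, define the *fractal bound*
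$$
\beta_q(\delta)=\sup\{R(X)\mid X\text{ is a fractal code},\ \delta(X)\ge\delta\}.
$$
If $A=\mathbf F_q$, define $\beta_q^{lin}$ in the same way, allowing only linear subspaces. We show in §1 that $\beta_q$ is continuous and concave, and that the supremum is attained by a compact set.

To state the main result, put
$$
\psi(\lambda)=\ln\frac{\sinh\lambda}{\lambda}=\ln\int_0^1e^{\lambda(2s-1)}ds,\qquad I(\delta)=\sup_{\lambda>0}\,(\lambda\delta-\psi(\lambda)).
$$
The derivative $\psi'(\lambda)=\coth\lambda-1/\lambda$ is the Langevin function. It maps $(0,\infty)$ onto $(0,1)$, and $\psi''>0$. Hence $I$ is real analytic on $(0,1)$, and the supremum is attained where $\psi'(\lambda)=\delta$.

**0.3. Theorem.** *Let $q\ge3$.*

*(i) $\beta_q(\delta)=1-I(\delta)/\ln q$ for $0\le\delta\le1/100$.*

*(ii) $\beta_q(\delta)\ge1-I(\delta)/\ln q$ for $0\le\delta\le1-2/q$.*

*(iii) There is a point $\delta_q^*$ with $1/100\le\delta_q^*<\theta$ at which $\beta_q$ is not real analytic.*

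Thus the fractal bound has a phase transition of its own. Two other cases can be solved completely, and neither has one.

**0.4. Theorem.** *(i) Put $\varphi(\lambda)=\int_0^1\ln(2\cosh\lambda v)\,dv$. On $(0,1/2)$ the function $\beta_2$ is real analytic, and its graph is*
$$
\delta=\varphi'(\lambda),\qquad \beta_2(\delta)=\frac{\varphi(\lambda)-\lambda\varphi'(\lambda)}{\ln2},\qquad 0<\lambda<\infty .
$$
*(ii) For every prime power $q$, we have $\beta_q^{lin}(\delta)=1-\delta/\theta$. This is strictly less than $\beta_q(\delta)$ for $0<\delta<\theta$.*

Plotkin's bound says that $\alpha_q(\delta)\le1-\delta/\theta$. So $\beta_q$ lies strictly above $\alpha_q$ on $(0,\theta)$, and these theorems give no new estimate for $\alpha_q$ itself.

**0.5. Earlier work.** The finite problem behind $\beta_q$ is to place many large, mutually distant sets in $A^n$. For two sets this is the isoperimetric problem, solved for $q=2$ in [Har] and asymptotically for all $q$ in [AhYaZh]. Marton [Mart] treated two sets by coupling. In [GrMiShWe], Harper's theorem is used to relate the effective dimension of infinite words to the density of positions where they differ. For small $\delta$, two sets account for a loss of about $\delta^2/2$ nats per letter, whereas $I(\delta)\sim3\delta^2/2$.

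Spectral inequalities for several sets appear in [ChGrYa] and [GoHe]. Transportation inequalities for several measures, with Gaussian reference measure and quadratic cost, appear in [KoWe]. In coding theory, mutually distant "clouds" of words occur in unequal error protection [Bas] and in function-correcting codes [LeBiWaYa]. Infinite codes with a prescribed decoding delay are studied in [Sch] and [EfZa], and [EfZa] separates linear from nonlinear codes in that model. Our definition prescribes no delay.

Section 2 applies Marton's coupling, which is enough for two letters. For three or more letters it is no longer sharp, because optimal couplings of different pairs of measures need not be compatible. Section 3 overcomes this obstacle and is the main new step.

## 1. The fractal bound: existence theorem

**1.1. Families of measures.** For probability measures on $A^n$, let $H(\mu)$ be the entropy in nats. Let $W(\mu,\nu)$ be the least expected Hamming distance under a coupling of $\mu$ and $\nu$. The metric $W$ is jointly convex, and both $H$ and $W$ are additive on product measures.

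A *family* is a tuple $\mathbf m=(\mu_1,\dots,\mu_L)$ of probability measures on $A^n$. Put
$$
\mathcal H(\mathbf m)=\frac1L\sum_iH(\mu_i),\qquad \mathcal W(\mathbf m)=\frac1{L^2}\sum_{i,j}W(\mu_i,\mu_j).
$$
Let $\Omega_q$ be the closure of the set of points $(\mathcal H(\mathbf m)/n,\mathcal W(\mathbf m)/n)$, over all $n$, $L$ and $\mathbf m$. It is compact. It is also convex, because $\mathcal H$ and $\mathcal W$ add when we form the product family $(\mu_i\otimes\nu_j)_{i,j}$.

Let $p,p'$ be independent, identically distributed random probability vectors on $A$. Approximating their law by uniform laws on finite lists gives
$$
(\mathbf EH(p),\ \mathbf EW(p,p'))\in\Omega_q,\qquad\text{where } W(p,p')=\tfrac12\sum_a|p_a-p'_a|. \tag{1.1}
$$
For example, let $p$ be uniform with probability $\eta$, and a uniformly chosen point mass otherwise. Then
$$
(\eta\ln q,\ \theta(1-\eta^2))\in\Omega_q,\qquad 0\le\eta\le1. \tag{1.2}
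$$

**1.2. Theorem.** *For $0\le\delta\le\theta$,*
$$
\beta_q(\delta)\ln q=\max\{h\mid(h,w)\in\Omega_q,\ w\ge\delta\}. \tag{1.3}
$$
*The function $\beta_q$ is continuous, concave and non-increasing, and each of its values is attained by a compact fractal code.*

We first record how to assemble a fractal code from finite pieces.

**1.2.1. Lemma.** *Let $\varepsilon_r\to0$. Suppose that for each $r\ge1$ there are non-empty sets $B^r_v\subset A^{n_r}$, indexed by $v\in A^r$, with*
$$
\ln\#B_v^r\ge(h-\varepsilon_r)n_r,\qquad d(B^r_v,B^r_{v'})\ge(\delta-\varepsilon_r)n_r\quad(v\ne v').
$$
*Then there is a compact fractal code with $R(X)\ge h/\ln q$ and $\delta(X)\ge\delta$.*

**Proof.** Divide the positions into consecutive stages. Stage $r$ consists of one free position followed by $rn_{r+1}$ blocks of length $n_r$. The first $r$ positions precede all blocks of stage $r$. The block containing position $n$ has length $o(n)$, and the free positions have density zero.

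Let $X$ consist of the words $x$ whose blocks at stage $r$ all lie in $B^r_{x|r}$, for every $r$. This set is compact and infinite. Distinct words have distinct prefixes of length $r$ for all large $r$, so $\delta(X)\ge\delta$.

Choose the free letters and the blocks successively and uniformly among the allowed values. This defines a probability measure on $X$ that gives each cylinder of length $n$ mass at most $e^{-(h-o(1))n}$. The mass distribution principle yields $\dim_HX\ge h/\ln q$. ∎

**1.3. Proof of Theorem 1.2.** Denote the right side of (1.3) by $b(\delta)$. It is non-increasing, concave because $\Omega_q$ is convex, and upper semicontinuous because $\Omega_q$ is compact. Hence it is continuous on $[0,\theta]$.

*Construction.* Given $r$, choose a family $\mathbf m$ on some $A^n$, with rational masses, such that $\mathcal H(\mathbf m)/n>b(\delta)-1/r$ and $\mathcal W(\mathbf m)/n>\delta-1/r$. For a large common denominator $N$, let $T_i$ be the set of concatenations of $N$ words of length $n$ whose empirical law is $\mu_i$. Then $\ln\#T_i=NH(\mu_i)-O(\ln N)$. The joint empirical law of an element of $T_i$ and an element of $T_j$ couples $\mu_i$ with $\mu_j$, so $d(T_i,T_j)\ge NW(\mu_i,\mu_j)$.

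Put
$$
B^r_v=\prod_{f:\,A^r\to\{1,\dots,L\}}T_{f(v)}.
$$
For $v\ne v'$, the pair $(f(v),f(v'))$ takes each value equally often. So for large $N$ these sets satisfy Lemma 1.2.1 with $h=b(\delta)$ and $\varepsilon_r=1/r$.

*Converse.* Let $\delta(X)\ge\delta$ and $\dim_HX>s>0$. Frostman's lemma for Borel sets ([BiPe], [How]) gives a probability measure $\mu$, with compact support $K\subset X$, and a constant $c$ such that
$$
\mu([v])\le c\,q^{-sn}\quad\text{for all } n \text{ and all } v\in A^n. \tag{1.4}
$$
In particular $K$ is infinite. Fix $L$ and $\varepsilon>0$, and choose disjoint, non-empty, relatively clopen sets $K_1,\dots,K_L\subset K$.

The closed sets
$$
F_N=\{(x,y)\mid d(x|n,y|n)\ge(\delta-\varepsilon)n\ \text{ for all }n\ge N\}
$$
cover $K_1\times K_2$. By Baire's theorem we can shrink $K_1$ and $K_2$, keeping them non-empty and relatively clopen, so that their product lies in one $F_N$. After doing this for each pair in turn, we have $K_i\times K_j\subset F_N$ for all $i\ne j$ and a single $N$.

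Each $K_i$ has positive measure. By (1.4), it has at least $\mu(K_i)q^{sn}/c$ prefixes of length $n$. For $n\ge N$, the uniform measures on these $L$ sets of prefixes form a family with
$$
\mathcal H/n\ge s\ln q-O(1/n),\qquad \mathcal W/n\ge(1-1/L)(\delta-\varepsilon).
$$
Let $n\to\infty$, and then $L\to\infty$ and $\varepsilon\to0$. Compactness of $\Omega_q$ gives $s\ln q\le b(\delta)$. ∎

**1.4. Free energy.** For $\lambda>0$, put $\varphi_q(\lambda)=\max\{h+\lambda w\mid(h,w)\in\Omega_q\}$. Theorem 1.2 gives
$$
\beta_q(\delta)\ln q\le\varphi_q(\lambda)-\lambda\delta. \tag{1.5}
$$
All our upper bounds for $\beta_q$ come from (1.5).

## 2. Coupling letter by letter

**2.1. Sampling rules.** A *sampling rule* assigns a letter $\Gamma(p,\omega)$ to a probability vector $p$ on $A$ and a random seed $\omega$, in such a way that $\Gamma(p,\omega)$ has law $p$. Let $\kappa(p,p')$ be the probability that $\Gamma(p,\omega)\ne\Gamma(p',\omega)$. The next lemma is the argument of [Mart], run for all members of a family at once.

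**2.1.1. Lemma.** *For every sampling rule, $\varphi_q(\lambda)\le\sup\mathbf E[H(p)+\lambda\kappa(p,p')]$. The supremum is over independent, identically distributed $p,p'$.*

**Proof.** Given a family, generate words $x^i$ of law $\mu_i$ by setting $x^i_t=\Gamma(p^{i,t},\omega_t)$. Here $p^{i,t}$ is the conditional law under $\mu_i$ of letter $t$, given $x^i|(t-1)$. The seeds $\omega_t$ are independent, and are shared by all $i$. Then
$$
H(\mu_i)=\sum_t\mathbf EH(p^{i,t}),\qquad W(\mu_i,\mu_j)\le\sum_t\mathbf E\kappa(p^{i,t},p^{j,t}).
$$
Fix $t$ and the earlier seeds, and choose $i,j$ independently and uniformly. Then $p^{i,t}$ and $p^{j,t}$ are independent and identically distributed. So each position contributes at most the stated supremum to $\mathcal H+\lambda\mathcal W$. ∎

We will often use the following identity. If $g,g'$ are independent bounded random variables with the same non-decreasing quantile function $G$, then
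$$
\tfrac12\mathbf E|g-g'|=\int_0^1(2s-1)G(s)\,ds. \tag{2.1}
$$

**2.2. Proof of Theorem 0.4(i).** Identify $p$ with the probability of the letter $1$. Take $\omega$ uniform on $[0,1]$, and output $1$ when $\omega<p$. Then $\kappa(p,p')=|p-p'|=W(p,p')$. If $p$ has quantile function $G$, then (2.1) gives
$$
\mathbf E\bigl[H(p)+\lambda|p-p'|\bigr]=\int_0^1\bigl[H(G(s))+\lambda(2s-1)(2G(s)-1)\bigr]ds.
$$
The integrand is at most $\ln\bigl(2\cosh(\lambda(2s-1))\bigr)$, with equality when $2G(s)-1=\tanh(\lambda(2s-1))$. By Lemma 2.1.1, $\varphi_2\le\varphi$.

The extremal $G$ is increasing, so (1.1) shows that $(\varphi-\lambda\varphi',\varphi')\in\Omega_2$. The formula now follows from (1.3) and (1.5). It defines an analytic function because $\varphi'$ is analytic, has positive derivative, and maps $(0,\infty)$ onto $(0,1/2)$. ∎

For general $q$, the same method gives the order of magnitude of $\beta_q$ near $\theta$.

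**2.3. Proposition.** *For $q\ge2$ and $0\le\delta\le\theta$,*
$$
\sqrt{1-\delta/\theta}\ \le\ \beta_q(\delta)\ \le\ \frac{\pi}{\ln q}\sqrt{\frac{q(\theta-\delta)}6}.
$$

**Proof.** The lower bound follows from (1.2) and (1.3).

For the upper bound we use the known rule of exponential clocks (see [AnSp], and [KlTa] for a related rule). The seed is a collection of independent standard exponential variables $\omega_a$, and $\Gamma(p,\omega)$ is the letter minimizing $\omega_a/p_a$. If $p_ap'_a>0$, then $p$ and $p'$ both produce $a$ with probability
$$
\Bigl(\sum_b\max\Bigl(\frac{p_b}{p_a},\frac{p'_b}{p'_a}\Bigr)\Bigr)^{-1}\ge\Bigl(\frac1{p_a}+\frac1{p'_a}-1\Bigr)^{-1}=\sum_{r\ge0}p_a(1-p_a)^r\,p'_a(1-p'_a)^r.
$$
For independent, identically distributed $p,p'$, put $m_r=\mathbf E\sum_ap_a(1-p_a)^r$, so that $m_0=1$. The Cauchy–Schwarz inequality and the series for the logarithm give
$$
\mathbf E\kappa(p,p')\le\theta-\frac1q\sum_{r\ge1}m_r^2,\qquad \mathbf EH(p)=\sum_{r\ge1}\frac{m_r}r.
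$$
Since $m/r-\lambda m^2/q\le q/(4\lambda r^2)$, Lemma 2.1.1 yields
$$
\varphi_q(\lambda)\le\lambda\theta+\frac{\pi^2q}{24\lambda}. \tag{2.2}
$$
Insert this in (1.5) and take the infimum over $\lambda$. ∎

## 3. A transportation inequality for many measures

**3.1. The obstacle.** For $q\ge3$, no sampling rule has $\kappa=W$. The uniform laws on $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$ are at mutual distance $1/2$. But among three letters drawn from these sets, at most one pair can agree, so the average of $\kappa$ over the three pairs is at least $2/3$.

We could couple each pair of measures separately. Then, however, the two conditional laws in the proof of Lemma 2.1.1 would cease to be independent. We therefore use an induction on $n$ in which this dependence is paid for with entropy.

**3.2. Theorem.** *Let $q\ge2$ and $0<\lambda\le1/32$. For all $n$ and $L$, every family $\mathbf m$ of $L$ measures on $A^n$ satisfies*
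$$
\mathcal H(\mathbf m)+\lambda\mathcal W(\mathbf m)\le n\ln\frac{q\sinh\lambda}{\lambda}.
$$

We will see in 4.1 that the constant is sharp for every $q\ge3$.

The proof needs an inequality on the real line. Write $\psi=\psi(\lambda)$, and put
$$
\Phi(y)=y\ln y,\qquad Q(s)=e^{\lambda(2s-1)-\psi}\quad(0\le s\le1).
$$
Integrals without limits are over $[0,1]$. We have $\int Q=1$ and $Q(1)/Q(0)=e^{2\lambda}$. So for $\lambda\le1/32$,
$$
0.939<e^{-2\lambda}\le Q\le e^{2\lambda}<1.065. \tag{3.1}
$$

**3.3. Lemma.** *Let $0<\lambda\le1/32$. Let $f,g$ be independent random variables with values in $(0,1.1]$ and quantile functions $F,G$. Put $S=(F+G)/2$. Then*
$$
\frac\lambda2\,\mathbf E|f-g|\le\int\bigl[\Phi(S)+(\psi-1)S+1\bigr]+\frac12\int(F-G)^2.
$$

**Proof.** Consider the set of inversions
$$
\mathcal R=\{(s,t)\in(0,1)^2\mid(t-s)(F(s)-G(t))>0\},
$$
and the signed lengths of its sections,
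$$
\sigma(s)=\int1_{\mathcal R}(s,t)\operatorname{sgn}(t-s)\,dt,\qquad \tau(t)=\int1_{\mathcal R}(s,t)\operatorname{sgn}(t-s)\,ds.
$$
For $s\ne t$ and $z=F(s)-G(t)$, we have $|z|=\operatorname{sgn}(s-t)z+2\cdot1_{\mathcal R}\operatorname{sgn}(t-s)z$. Integrating over the square gives
$$
\tfrac12\mathbf E|f-g|=\int(2s-1)S+\int(\sigma-\tau)S+\tfrac12\int(\sigma+\tau)(F-G). \tag{3.2}
$$

Monotonicity of $F$ and $G$ has two consequences.

(a) If $(s,t)\in\mathcal R$ and $r$ lies strictly between $s$ and $t$, then $(s,r)$ and $(r,t)$ lie in $\mathcal R$.

(b) If $(s,t)\in\mathcal R$ and $r\in\{s,t\}$, then $t-s$ has the sign of $F(r)-G(r)$.

Thus both sections of $\mathcal R$ at $r$ are intervals with an endpoint at $r$. Their lengths are $|\sigma(r)|$ and $|\tau(r)|$, and $\sigma(r)\tau(r)\ge0$. Put $J=2\iint_{\mathcal R}|t-s|$. Then
$$
\int\sigma^2=\int\tau^2=J,\qquad\int\sigma\tau\ge J/2. \tag{3.3}
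$$
To see the inequality, note that $\int\sigma\tau$ is the volume of the set of triples $(s,r,t)$ with $(s,r),(r,t)\in\mathcal R$. By (a), this set contains every triple with $(s,t)\in\mathcal R$ and $r$ strictly between $s$ and $t$.

Put $D=S-Q$. Since $\Phi''\ge1/1.1$ on $(0,1.1]$, Taylor's formula at $Q$ gives
$$
\lambda(2s-1)S\le\Phi(S)+(\psi-1)S+Q-\frac{D^2}{2.2}. \tag{3.4}
$$
Since $Q'=2\lambda Q$, (3.1) gives
$$
\lambda\int(\sigma-\tau)Q=-\lambda\iint_{\mathcal R}|Q(t)-Q(s)|\le-0.939\,\lambda^2J. \tag{3.5}
$$
The remaining terms of (3.2), multiplied by $\lambda$, are bounded by completing squares:
$$
\lambda(\sigma-\tau)D\le\frac{D^2}{2.2}+0.55\,\lambda^2(\sigma-\tau)^2,
$$
$$
\frac\lambda2(\sigma+\tau)(F-G)\le\frac12(F-G)^2+\frac{\lambda^2}8(\sigma+\tau)^2.
$$
By (3.3),
$$
0.55\int(\sigma-\tau)^2+\frac18\int(\sigma+\tau)^2=1.35\,J-0.85\int\sigma\tau\le0.925\,J.
$$
When we add these estimates, the terms in $D^2$ cancel and the coefficient of $\lambda^2J$ is negative. Since $\int Q=1$, the lemma follows. ∎

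**3.4. Proof of Theorem 3.2.** Fix $L$. Let $\Psi_n$ be the maximum of $\mathcal H+\lambda\mathcal W$ over families of $L$ measures on $A^n$, so that $\Psi_0=0$. It suffices to prove
$$
\Psi_n\le\Psi_{n-1}+\ln q+\psi.
$$
Let $\mathbf m$ attain $\Psi_n$.

*Step 1: a maximizer is regular.* If $y,y'\in A^n$ differ in one letter, then
$$
\mu_i(y)\le e^{2\lambda}\mu_i(y'). \tag{3.6}
$$
Otherwise, move a small mass $\varepsilon$ from $y$ to $y'$. This raises $H(\mu_i)$ by more than $2\lambda\varepsilon$. It affects at most $2L$ terms in the sum defining $\mathcal W$, each by at most $\varepsilon$. So $\mathcal H+\lambda\mathcal W$ increases, a contradiction. In particular, all masses are positive.

*Step 2: splitting off the last letter.* For $x\in A^{n-1}$ and $a\in A$, write
$$
\mu_i(x,a)=\frac{g_i(a)}q\,\mu_i^a(x),
$$
where $\mu_i^a$ is a probability measure. Let $\mathbf E_a$ denote the uniform average over letters, so that $\mathbf E_ag_i=1$. By (3.6), $g_i(a)/g_i(b)\le e^{2\lambda}$ and $\mu_i^a/\mu_i^b\le e^{4\lambda}$ for all $a,b$. Hence $e^{-2\lambda}\le g_i\le e^{2\lambda}$.

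Define
$$
k=e^{-2\lambda},\qquad u_i=g_i-k,\qquad \rho_i=\frac{\mathbf E_a\,u_i(a)\mu_i^a}{1-k},\qquad \ell_i(x,a)=\frac{\mu_i^a(x)}{\rho_i(x)},
$$
$$
\zeta_i=2u_i(\ell_i-1),\qquad f_i=g_i+\zeta_i.
$$
The probability measure $\rho_i$ is a mixture of the $\mu_i^a$, so $e^{-4\lambda}\le\ell_i\le e^{4\lambda}$. Therefore
$$
0\le u_i\le0.126,\qquad|\ell_i-1|\le0.134,\qquad 0.9\le f_i,\,g_i\le1.1. \tag{3.7}
$$
From now on, $\mathbf E$ averages over independent uniform $i,j,a$ and over $x$ drawn from $\rho_i$. For fixed $i$ and $a$, the mean of $\ell_i$ is $1$ and the mean of $\zeta_i$ is $0$.

*Step 3: entropy.* The chain rule gives
$$
H(\mu_i)=\ln q-\mathbf E_a\Phi(g_i)+\mathbf E_a(k+u_i)H(\mu_i^a).
$$
Substituting $\mu_i^a=\ell_i\rho_i$ gives
$$
\mathbf E_au_iH(\mu_i^a)=(1-k)H(\rho_i)-\mathbf E_a\sum_x\rho_i(x)\,u_i\Phi(\ell_i).
$$
Consider the families $\mathbf m^a=(\mu_i^a)_i$ and $\mathbf r=(\rho_i)_i$ on $A^{n-1}$. Averaging over $i$, we obtain
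$$
\mathcal H(\mathbf m)=k\,\mathbf E_a\mathcal H(\mathbf m^a)+(1-k)\mathcal H(\mathbf r)+\ln q-\mathbf E\Phi(g_i)-\mathbf Eu_i\Phi(\ell_i). \tag{3.8}
$$

*Step 4: transportation.* For each ordered pair $(i,j)$, introduce the probability measure
$$
\nu_{ij}(x,a)=\frac1q\Bigl[k\,\mu_i^a(x)+\frac{u_i(a)+u_j(a)}2\,\rho_i(x)\Bigr].
$$
The measures $\nu_{ij}$ and $\nu_{ji}$ are mixtures with the same weights, and corresponding components have the same last letter. By convexity,
$$
W(\nu_{ij},\nu_{ji})\le k\,\mathbf E_aW(\mu_i^a,\mu_j^a)+(1-k)W(\rho_i,\rho_j).
$$
The measures $\mu_i$ and $\nu_{ij}$ have the same marginal on $A^{n-1}$. They can therefore be coupled by changing only the last letter, and
$$
W(\mu_i,\nu_{ij})\le\frac12\sum_{x,a}|\mu_i(x,a)-\nu_{ij}(x,a)|=\frac14\,\mathbf E_a\sum_x\rho_i(x)\,|f_i(x,a)-g_j(a)|.
$$
The triangle inequality along $\mu_i,\nu_{ij},\nu_{ji},\mu_j$ now yields
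$$
\mathcal W(\mathbf m)\le k\,\mathbf E_a\mathcal W(\mathbf m^a)+(1-k)\mathcal W(\mathbf r)+\tfrac12\mathbf E|f_i-g_j|.
$$
Combining this with (3.8), we get
$$
\Psi_n\le\Psi_{n-1}+\ln q-\mathbf E\Phi(g_i)-\mathbf Eu_i\Phi(\ell_i)+\frac\lambda2\mathbf E|f_i-g_j|. \tag{3.9}
$$

*Step 5: comparison.* For fixed $a$, the variables $f_i(x,a)$ and $g_j(a)$ are independent. By (3.7), Lemma 3.3 applies to them. We average its terms over $a$, using three facts.

- The average of $\int S$ is $1$.
- The average of $\int(F-G)^2$ is at most $\mathbf E\zeta_i^2$. Indeed, $(f_i,g_i)$ couples the two laws, and the monotone coupling minimizes the quadratic cost.
- By convexity, the average of $\int\Phi(S)$ is at most $\frac12\mathbf E\Phi(f_i)+\frac12\mathbf E\Phi(g_i)$. This is at most $\mathbf E\Phi(g_i)+\mathbf E\zeta_i^2/3.6$, since $\zeta_i$ has conditional mean zero and $\Phi''\le1/0.9$ on $[0.9,1.1]$.

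It follows that
$$
\frac\lambda2\mathbf E|f_i-g_j|\le\psi+\mathbf E\Phi(g_i)+\frac79\mathbf E\zeta_i^2. \tag{3.10}
$$
Finally, put $V=\mathbf Eu_i(\ell_i-1)^2$. By (3.7) and Taylor's formula at $1$,
$$
\frac79\mathbf E\zeta_i^2\le\frac79\cdot4\cdot0.126\,V=0.392\,V,\qquad \mathbf Eu_i\Phi(\ell_i)\ge\frac V{2\cdot1.134}\ge0.44\,V.
$$
So (3.9) and (3.10) give $\Psi_n\le\Psi_{n-1}+\ln q+\psi$. ∎

## 4. The phase transition and unsolved problems

**4.1. Proposition.** *Let $q\ge3$ and $\lambda>0$, and suppose that $\delta=\psi'(\lambda)\le1-2/q$. Then $(\ln q-I(\delta),\delta)\in\Omega_q$.*

**Proof.** We use the complete mixability theorem of Wang and Wang [WaWa]. It states that a law with a non-increasing density on a bounded interval $[y_0,y_1]$, and with mean at least $y_0+(y_1-y_0)/q$, is the common law of $q$ random variables whose sum is constant.

The law with quantile function $Q$ has mean $1$ and density $1/(2\lambda y)$ on $[y_0,y_1]$, where
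$$
y_0=\lambda\coth\lambda-\lambda=1-\lambda(1-\delta),\qquad y_1=y_0+2\lambda.
$$
The condition on the mean is thus exactly $\delta\le1-2/q$. So there are variables $Y_a$, $a\in A$, each with quantile function $Q$, such that $\sum_aY_a=q$.

Put $p_a=Y_a/q$, and let $p'$ be an independent copy of $p$. Using (2.1), we find
$$
\mathbf EW(p,p')=\int(2s-1)Q=\delta,\qquad \mathbf EH(p)=\ln q-\int\Phi(Q)=\ln q-(\lambda\delta-\psi(\lambda)).
$$
Now apply (1.1). ∎

**4.2. Proof of Theorem 0.3.** The case $\delta=0$ is trivial. Part (ii) follows from Proposition 4.1 and Theorem 1.2.

For (i), note that $\psi'(1/32)=0.0104\ldots>1/100$. So every $\delta\in(0,1/100]$ equals $\psi'(\lambda)$ for some $\lambda\le1/32$. Theorem 3.2 and (1.5) give
$$
\beta_q(\delta)\ln q\le\ln q+\psi(\lambda)-\lambda\delta=\ln q-I(\delta),
$$
which matches (ii).

For (iii), choose $\lambda$ with $\psi'(\lambda)=\theta$. By Jensen's inequality,
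$$
e^{\psi(\lambda)}>\int_\theta^1e^{\lambda(2s-1)}ds\ge\frac{e^{\lambda\theta}}q.
$$
Hence $1-I(\theta)/\ln q>0$, whereas $\beta_q(\theta)=0$ by Proposition 2.3.

Let $[0,\delta_q^*]$ be the largest initial interval on which the continuous functions $\beta_q$ and $1-I/\ln q$ agree. Then $1/100\le\delta_q^*<\theta$. If $\beta_q$ were analytic at $\delta_q^*$, the two functions would agree on a neighbourhood of that point, contradicting maximality. ∎

**4.3. Remarks.** (i) The transition is also visible in the free energy. For $q\ge3$ we have proved that $\varphi_q(\lambda)=\ln(q\sinh\lambda/\lambda)$ on $(0,1/32]$. The right side is asymptotic to $\lambda$ at infinity, so by (2.2) the identity fails for large $\lambda$. Hence $\varphi_q$ is not analytic on $(0,\infty)$.

(ii) Theorem 3.2 has a finite form. Let $B_1,\dots,B_L\subset A^n$ be non-empty sets at mutual distances at least $\delta n$, where $\delta\le1/100$. Applying the theorem to their uniform measures gives
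$$
\Bigl(\prod_i\#B_i\Bigr)^{1/L}\le q^n\,e^{-nI((1-1/L)\delta)}.
$$
For $q\ge3$, Proposition 4.1 and the construction in 1.3 show that the exponent is sharp when first $n\to\infty$ and then $L\to\infty$.

**4.4. Problem.** *Is $\delta_q^*=1-2/q$ for every $q\ge3$?*

The number $1/100$ comes from our estimates, and we have not optimized it. The value $1-2/q$ is where the construction of 4.1 must stop: a constant sum of the $Y_a$ forces $y_1+(q-1)y_0\le q$, which is the inequality $\delta\le1-2/q$. We have not proved the matching upper bound on that whole interval, nor that the formula fails immediately after it.

**4.5. Problem.** *Is $\beta_q$ computable for $q\ge3$?*

Theorem 1.2 provides approximations from below. Approximations from above would settle the fractal counterpart of the question in [Man2].

## 5. Linear fractals

We now prove Theorem 0.4(ii). Let $A=\mathbf F_q$. The strict inequality will follow from the lower bound in Proposition 2.3, so it remains to compute $\beta_q^{lin}$.

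**5.1. Construction.** For $v\in\mathbf F_q^r$, consider the word $(\langle v,y\rangle)_{y\in\mathbf F_q^r}$. Distinct $v$ give words at distance $\theta q^r$. Let $B_v^r$ consist of the words of length $rq^r$ that begin with $\lceil r\delta/\theta\rceil$ copies of this word.

Lemma 1.2.1 applies with $h=(1-\delta/\theta)\ln q$. The set built in its proof is defined by linear equations, so $\beta_q^{lin}(\delta)\ge1-\delta/\theta$.

The converse needs some care, since a Borel subspace need not be closed.

**5.2. Proposition.** *If $X$ is a linear fractal code with $\delta(X)\ge\delta$, where $0\le\delta\le\theta$, then $R(X)\le1-\delta/\theta$.*

**Proof.** Suppose that $\dim_HX>s>0$, and fix $L$ and $\varepsilon>0$. Choose distinct $v^1,\dots,v^L\in X$, and a length $r$ at which their prefixes are distinct. Take $\mu$ as in (1.4). After conditioning, we may assume that it is carried by one cylinder of length $r$.

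Let $Y$ have law $\mu$, and let $p^t$ be the conditional law of $Y_t$ given the earlier letters. By (1.4),
$$
\sum_{t\le n}\mathbf EH(p^t)\ge sn\ln q-O(1).
$$
Hence the set $T=\{t\mid\mathbf EH(p^t)\ge\varepsilon\ln q\}$ has lower density at least $s-\varepsilon$. Entropy is continuous on the simplex and vanishes where $\sum_ap_a^2=1$. So there is $\eta<1$, depending only on $\varepsilon$ and $q$, such that $\mathbf E\sum_a(p^t_a)^2\le\eta$ for all $t\in T$.

Take an array of independent copies $Y^{l,c}$ of $Y$, indexed by $1\le l\le N$ and $c\in\mathbf F_q$. Put
$$
Z=\sum_{l,c}c\,Y^{l,c}\in X.
$$
Let $\pi^t$ be the law of $Z_t$ given the first $t-1$ letters of all the copies. For a non-trivial additive character $\chi$, the characters $\chi_c(a)=\chi(ca)$ run through the whole dual group. Independence, the arithmetic–geometric mean inequality and Parseval's identity give, for $t\in T$,
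$$
\mathbf E|\widehat{\pi^t}(\chi)|^2=\Bigl(\prod_c\mathbf E|\widehat{p^t}(\chi_c)|^2\Bigr)^N\le\Bigl(\mathbf E\sum_a(p_a^t)^2\Bigr)^{qN}\le\eta^{qN}.
$$
So we can fix $N$ such that, for every $t\in T$, the expected total variation distance from $\pi^t$ to the uniform law is at most $\varepsilon$.

Now generate $L$ such arrays together, one position at a time, with sums $Z^1,\dots,Z^L$. At position $t$, first draw a fresh uniform letter $U_t$. For each $i$, draw $Z^i_t$ by an optimal coupling of its conditional law with the uniform letter $U_t-v^i_t$. Then draw the new letters of the $i$-th array from their conditional law given its past and $Z^i_t$.

Each array has the correct law, so $x^i=v^i+Z^i$ lies in $X$. The words $x^i$ are distinct, because all the $Z^i$ have the same prefix of length $r$.

For $t\in T$, each $x^i_t$ differs from $U_t$ with probability at most $\varepsilon$. At any position, the proportion of ordered pairs $(i,j)$ with $x^i_t\ne x^j_t$ is at most $\theta$, by the Cauchy–Schwarz inequality. Averaging over pairs and applying Fatou's lemma, we obtain
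$$
(1-1/L)\,\delta\le2\varepsilon+\theta(1-s+\varepsilon).
$$
Letting $L\to\infty$ and $\varepsilon\to0$ gives $s\le1-\delta/\theta$. ∎
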